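\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bigO}{\mathrm O}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Single-Iteration Analysis of Higher-Order Regularization\\ for Parameter-Free Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marumo and Takeda proved that gradient descent, Newton's method, the Gauss--Newton method, stochastic gradient descent, and PAGE become parameter-free when the exponent of the regularizer is raised above the order of the model error.
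We give a simpler proof of all six of their complexity theorems.
It examines a single iteration: one that makes little progress if the method is deterministic, and a random one if it is stochastic.
For a fixed horizon, each analysis then reduces to the same comparison of two powers of one number.
The algorithms and assumptions are unchanged, and every bound is at least as strong as the original.
\end{abstract}

\noindent\textbf{Keywords:} Nonconvex optimization, higher-order regularization, parameter-free algorithms, oracle complexity

\noindent\textbf{MSC2020:} 90C26, 90C30, 65K05

\section{Introduction}
This paper concerns the unconstrained problem
\[
  \min_{x\in\R^d}\ f(x)
\]
for a smooth, possibly nonconvex function $f$ with a finite infimum.
The goal is to reach $\norm{\nabla f(x)}\le\eps$ with few oracle calls and without knowing constants such as the Lipschitz constant of $\nabla f$.

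Marumo and Takeda~\cite{MT} achieve this by adding $\frac{\lambda_k}{p}\norm{s}^p$ to a local model whose error has order $q<p$.
They prescribe $\lambda_k$ in advance and accept every step.
Their main result, stated as Theorems~1--6 of \cite{MT}, is that five methods built in this way have the optimal or best-known dependence on $\eps$.

Their proof, the only one we know, controls the entire trajectory.
For each method, it bounds the possible increase of the objective at every step, deduces a bound on $\sum_k\lambda_k\norm{s_k}^p$, and converts this into a bound on the sum of the gradient norms.
The conversions take eight applications of H\"older's inequality, three of them with three factors.
The Gauss--Newton method also needs a bound on the growth of the residual.

\paragraph{Contributions.}
We prove the six theorems without these conversions.
Among $K$ iterations, one decreases $f$ by at most $1/K$ times the initial gap.
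Its step is short, because on a long step the regularizer outweighs the model error and forces a large decrease.
A short step gives a small gradient, and this is the whole deterministic argument.
\begin{itemize}
  \item One scalar lemma gives all the fixed-horizon bounds. Increases of the objective are never estimated. The one result with a varying schedule takes a few additional lines.
  \item For stochastic gradient descent (SGD) and PAGE, we apply the same lemma to the $L^p$ norm of the step at a random iteration. A single proof covers both methods.
  \item Sums in the original constants become maxima. For the Gauss--Newton method, choosing the \emph{first} iteration with little progress avoids residual growth and improves the dependence on the Lipschitz constant.
\end{itemize}
The one-step estimates for the individual methods are those of \cite{MT}, and we include their proofs.
What is new is the passage from these estimates to the rates.
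We take as known only the usual Taylor remainder bounds, the variance of a sample mean, and textbook inequalities.

\paragraph{Organization.}
Section~\ref{sec:recipe} gives the lemma and treats gradient descent.
Sections~\ref{sec:newton}--\ref{sec:page} treat the other four methods, with credits at the end of each section.
Our Theorem~$j$ implies Theorem~$j$ of \cite{MT} for $j=1,\dots,6$.
Section~\ref{sec:schedules}, on which the theorems do not depend, covers arbitrary schedules, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation.}
Norms are Euclidean for vectors and spectral for matrices.
Given iterates $x_0,x_1,\dots$, we write
\[
  s_k\coloneqq x_{k+1}-x_k,\qquad
  t_k\coloneqq\norm{s_k},\qquad
  \delta_k\coloneqq f(x_k)-f(x_{k+1}),\qquad
  \Delta\coloneqq f(x_0)-\inf f.
\]
Throughout, $K\ge1$ is an integer and $c>0$ is an arbitrary constant, called $c_\lambda$ or $c_\mu$ in \cite{MT}.
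For $a>0$ and $0<q<p$, we abbreviate
\[
  \omega_q(a)\coloneqq a\Bigl(\frac ac\Bigr)^{\frac{q}{p-q}}.
\]

\section{Single-iteration recipe}\label{sec:recipe}
Call an iteration $i\in\{0,\dots,K-1\}$ \emph{slow} if $\delta_i\le\Delta/K$.
A slow iteration exists, since $\delta_0+\dots+\delta_{K-1}\le\Delta$.
This does not require the $\delta_k$ to be nonnegative.

\subsection{Preliminaries: A scalar inequality}
In the following lemma, $t$ stands for a step length, $at^q$ for the model error, and $D/m^q$ for the progress of a slow iteration.

\begin{lemma}\label{lem:radius}
For $p>q>0$, $a,m>0$, and $D\ge0$, let
\[
  \lambda\coloneqq c\,m^{p-q},\qquad
  C\coloneqq\max\{D,\ \omega_q(a)\},\qquad
  r\coloneqq\frac1m\Bigl(\frac Cc\Bigr)^{1/p}.
\]
Then
\begin{equation}\label{eq:radius}
  \lambda r^p=\frac{C}{m^q},\qquad
  \lambda r^{p-1}=\frac{c^{1/p}C^{1-1/p}}{m^{q-1}},\qquad
  a\le\lambda r^{p-q},
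\end{equation}
and every $t\ge0$ with $\lambda t^p\le\max\{at^q,\ D/m^q\}$ satisfies $t\le r$.
\end{lemma}
\begin{proof}
The two identities follow by substitution.
Since $C/c\ge(a/c)^{p/(p-q)}$, we have $\lambda r^{p-q}=c\,(C/c)^{(p-q)/p}\ge a$.
If $t>r$, then $\lambda t^p>\lambda r^{p-q}t^q\ge at^q$ and $\lambda t^p>\lambda r^p\ge D/m^q$.
\end{proof}

We always check the condition on $t$ by bounding $\lambda t^p$ by a convex combination of $at^q$ and $D/m^q$.

\subsection{Guiding example: Gradient descent}
Let $p>2$.
With $g_k=\nabla f(x_k)$, the method takes the step
\begin{equation}\label{eq:step}
  s_k=\argmin_{s\in\R^d}\Bigl\{\inner{g_k}{s}+\frac{\lambda_k}{p}\norm{s}^p\Bigr\},
  \qquad\text{so that}\qquad
  g_k=-\lambda_kt_k^{p-2}s_k.
\end{equation}

\begin{assumption}\label{asm:gd}
The gradient $\nabla f$ is $L$-Lipschitz on $\R^d$ for some $L>0$.
\end{assumption}

Inserting \eqref{eq:step} into the Taylor bound $-\delta_k\le\inner{\nabla f(x_k)}{s_k}+\frac L2t_k^2$, and taking norms in \eqref{eq:step}, we get
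\begin{equation}\label{eq:gd}
  \lambda_kt_k^p\le\delta_k+\frac L2t_k^2,\qquad
  \norm{\nabla f(x_k)}=\lambda_kt_k^{p-1}.
\end{equation}

\begin{theorem}\label{thm:gd}
Under Assumption~\ref{asm:gd}, gradient descent with $p>2$ satisfies
\[
  \min_{0\le i<K}\norm{\nabla f(x_i)}\le\frac{c^{1/p}C^{1-1/p}}{\sqrt K}
\]
in each of the following cases:
\begin{itemize}
  \item[\textup{(a)}] $\lambda_k=cK^{(p-2)/2}$ and $C=\max\{2\Delta,\ \omega_2(L)\}$;
  \item[\textup{(b)}] $\lambda_k=c(k+1)^{(p-2)/2}$ and $C=2\Delta+\omega_2(L)(1+\log K)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) At a slow iteration $i$, \eqref{eq:gd} gives $\lambda t_i^p\le\frac12(Lt_i^2+2\Delta/K)$, where $\lambda$ is the common value of the $\lambda_k$.
Lemma~\ref{lem:radius} with $(q,a,D,m)=(2,L,2\Delta,\sqrt K)$ yields $t_i\le r$.
Hence $\norm{\nabla f(x_i)}\le\lambda r^{p-1}$, which is the claim by \eqref{eq:radius}.

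(b) Let $\rho_k\coloneqq(L/\lambda_k)^{1/(p-2)}$.
Then $Lt_k^2\le\lambda_kt_k^p$ if $t_k\ge\rho_k$, and $Lt_k^2\le L\rho_k^2$ otherwise.
In both cases, \eqref{eq:gd} implies
\begin{equation}\label{eq:absorb}
  \lambda_kt_k^p\le2\delta_k+L\rho_k^2.
\end{equation}
Since $L\rho_k^2=\omega_2(L)/(k+1)$, the right-hand sides for $k<K$ sum to at most $C$.
Thus some $i<K$ has $\lambda_it_i^p\le C/K$, and
\[
  \norm{\nabla f(x_i)}^p=\lambda_i(\lambda_it_i^p)^{p-1}
  \le cK^{(p-2)/2}(C/K)^{p-1}=c\,C^{p-1}K^{-p/2}.\qedhere
\]
\end{proof}

Case~(b) is the bound of \cite[Theorem~1]{MT} for the horizon-free schedule.
In case~(a), that theorem has the larger constant $2\Delta+\omega_2(L)$.
Applying (a) with $K=1,2,4,\dots$ gives the doubling guarantee \cite[Corollary~1]{MT}.

\paragraph{Related work.}
The update \eqref{eq:step} is the $\beta$-normalized gradient step of \cite{Chen} with $\beta=\frac{p-2}{p-1}$.
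Inequality \eqref{eq:absorb} is due to \cite{MT}; among our theorems, only case~(b) uses it.
The pigeonhole principle behind slow iterations is classical for monotone methods \cite[Section~1.2.3]{Nesterov}.
Separating long steps from short ones is also familiar from trust-region methods with a fixed radius~\cite{CLR}.
Here the radius $r$ is only a tool of the proof, so it may depend on unknown constants.

\subsection{The recipe for other models}
The remaining proofs repeat case~(a).
We bound the progress and the gradient of one iteration in terms of its step length, select an iteration with little progress, and apply Lemma~\ref{lem:radius}.
The inequality $a\le\lambda r^{p-q}$ then absorbs any model-error terms in the gradient bound.

Tuning can also be read from the lemma.
If $D>0$ and $c=\Theta(a^{p/q}D^{1-p/q})$, then $C=\Theta(D)$ and $\lambda r^{p-1}=\Theta(a^{1/q}D^{1-1/q}/m^{q-1})$.
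For gradient descent, this is $\Theta(\sqrt{L\Delta/K})$.
Since none of our bounds exceeds its counterpart in \cite{MT}, all the tuned rates derived there carry over.

\section{Newton's method}\label{sec:newton}
We next take a quadratic model, whose error has order $q=3$.

\subsection{Algorithm and assumptions}
Let $p>3$, $g_k\coloneqq\nabla f(x_k)$, and $H_k\coloneqq\nabla^2f(x_k)$.
The step approximately minimizes $\inner{g_k}{s}+\frac12\inner{H_ks}{s}+\frac{\lambda_k}{p}\norm{s}^p$.
Precisely, with $v_k\coloneqq g_k+H_ks_k$, it must satisfy $\inner{g_k}{s_k}\le0$ and
\begin{equation}\label{eq:inexact}
  \norm{v_k+\lambda_kt_k^{p-2}s_k}\le\frac{\lambda_k}{2}t_k^{p-1}.
\end{equation}
By the Cauchy--Schwarz and triangle inequalities, \eqref{eq:inexact} implies
\begin{equation}\label{eq:v}
  -\inner{v_k}{s_k}\ge\frac12\lambda_kt_k^p,\qquad
  \norm{v_k}\le\frac32\lambda_kt_k^{p-1}.
\end{equation}

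\begin{assumption}\label{asm:newton}
The Hessian $\nabla^2f$ is $M$-Lipschitz on $\R^d$ for some $M>0$.
\end{assumption}

\subsection{Complexity analysis}
The Taylor bounds \cite[Lemma~1.2.4]{Nesterov} read $-\delta_k\le\frac12\inner{g_k+v_k}{s_k}+\frac M6t_k^3$ and $\norm{g_{k+1}-v_k}\le\frac M2t_k^2$.
With \eqref{eq:v} and $\inner{g_k}{s_k}\le0$, they give
\begin{equation}\label{eq:newton}
  \lambda_kt_k^p\le4\delta_k+\frac23Mt_k^3,\qquad
  \norm{\nabla f(x_{k+1})}\le\frac M2t_k^2+\frac32\lambda_kt_k^{p-1}.
\end{equation}

\begin{theorem}\label{thm:newton}
Under Assumption~\ref{asm:newton}, Newton's method with $p>3$ and $\lambda_k=\lambda\coloneqq cK^{(p-3)/3}$ satisfies
\[
  \min_{1\le i\le K}\norm{\nabla f(x_i)}\le\frac{2c^{1/p}C^{1-1/p}}{K^{2/3}},
  \qquad C=\max\{12\Delta,\ \omega_3(M)\}.
\]
\end{theorem}
\begin{proof}
At a slow iteration $i$, \eqref{eq:newton} gives $\lambda t_i^p\le\frac23Mt_i^3+\frac13\cdot12\Delta/K$.
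Lemma~\ref{lem:radius} with $(q,a,D,m)=(3,M,12\Delta,K^{1/3})$ yields $t_i\le r$ and $M\le\lambda r^{p-3}$.
By \eqref{eq:newton} again, $\norm{\nabla f(x_{i+1})}\le2\lambda r^{p-1}$.
\end{proof}

In \cite[Theorem~2]{MT}, the same bound appears with $12\Delta+2\omega_3(M)$ in place of $C$.

\paragraph{Related work.}
The rate $K^{-2/3}$ originates with cubic regularization~\cite{NP}.
The closest precursor of our argument is the analysis of Cartis, Gould, and Toint \cite[Lemmas~3.4 and~3.5]{CGT}, who credit Grapiglia and Nesterov~\cite{GN}.
They show that, for a sufficiently large regularization parameter, the regularizer dominates the model error until the gradient is small.
They use this to bound the parameter of an adaptive method with acceptance tests.
Lemma~\ref{lem:radius} makes the same comparison for a prescribed parameter.

\section{Gauss--Newton method}\label{sec:gn}
Now let $f=\frac12\norm{F}^2$, where $F\colon\R^d\to\R^n$ has Jacobian $J$.

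\subsection{Algorithm and assumptions}
Let $p>2$, $F_k\coloneqq F(x_k)$, and $J_k\coloneqq J(x_k)$.
The step approximately minimizes $\frac12\norm{F_k+J_ks}^2+\frac{\lambda_k}{p}\norm{s}^p$, where $\lambda_k=2\mu_k\norm{F_k}$ and $\mu_k>0$.
The only requirement is \eqref{eq:inexact}, now with
\[
  R_k\coloneqq F_k+J_ks_k,\qquad v_k\coloneqq J_k^\top R_k.
\]
If some $F_k$ vanishes, the method stays at that global minimizer and there is nothing to prove.
We therefore take $F_k\ne0$.

\begin{assumption}\label{asm:gn}
For some $L,\sigma>0$, the Jacobian $J$ is $L$-Lipschitz and $\norm{J(x)}\le\sigma$ on $\R^d$.
\end{assumption}

\subsection{Complexity analysis}
Expanding $\norm{F_k}^2=\norm{R_k-J_ks_k}^2$ and using \eqref{eq:v}, we get
\[
  2\norm{F_k}\bigl(\norm{F_k}-\norm{R_k}\bigr)
  \ge\norm{F_k}^2-\norm{R_k}^2
  \ge-2\inner{v_k}{s_k}
  \ge2\mu_k\norm{F_k}t_k^p.
\]
Thus $\norm{R_k}\le\norm{F_k}-\mu_kt_k^p$.
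We also have the Taylor bound $\norm{F_{k+1}-R_k}\le\frac L2t_k^2$ and the identity $\nabla f(x_{k+1})=(J_{k+1}-J_k)^\top R_k+v_k+J_{k+1}^\top(F_{k+1}-R_k)$.
Together with \eqref{eq:v}, these give
\begin{align}
  \mu_kt_k^p&\le\norm{F_k}-\norm{F_{k+1}}+\frac L2t_k^2,\label{eq:gn1}\\
  \norm{\nabla f(x_{k+1})}&\le\norm{F_k}\bigl(Lt_k+3\mu_kt_k^{p-1}\bigr)+\frac{\sigma L}{2}t_k^2.\label{eq:gn2}
\end{align}

\begin{theorem}\label{thm:gn}
Under Assumption~\ref{asm:gn}, the Gauss--Newton method with $p>2$ and $\mu_k=\mu\coloneqq cK^{(p-2)/2}$ satisfies
\[
  \min_{1\le i\le K}\norm{\nabla f(x_i)}
  \le\frac{4\norm{F_0}\,c^{1/p}C^{1-1/p}}{\sqrt K}+\frac{\sigma C}{2K},
  \qquad C=\max\{2\norm{F_0},\ \omega_2(L)\}.
\]
\end{theorem}
\begin{proof}
Since $\norm{F_K}\ge0$, there is a first $i<K$ with $\norm{F_i}-\norm{F_{i+1}}\le\norm{F_0}/K$.
Every earlier iteration decreases the residual norm, so $\norm{F_i}\le\norm{F_0}$.
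By \eqref{eq:gn1}, $\mu t_i^p\le\frac12(Lt_i^2+2\norm{F_0}/K)$.
Lemma~\ref{lem:radius} with $(q,a,D,m)=(2,L,2\norm{F_0},\sqrt K)$ and $\mu$ in the role of $\lambda$ yields $t_i\le r$ and $L\le\mu r^{p-2}$.
Now \eqref{eq:gn2} gives $\norm{\nabla f(x_{i+1})}\le4\norm{F_0}\mu r^{p-1}+\frac\sigma2\mu r^p$.
\end{proof}

The bound in \cite[Theorem~3]{MT} is $2c^{1/p}A^{2-1/p}/\sqrt K+\sigma A/(2K)$ with $A=2\norm{F_0}+\omega_2(L)$.
It follows from ours because $2\norm{F_0}\le C\le A$.
As $L\to\infty$ with $c$ and $\norm{F_0}$ fixed, the coefficient of $K^{-1/2}$ improves from order $L^{(2p-1)/(p-2)}$ to order $L^{(p-1)/(p-2)}$.

\paragraph{Related work.}
Estimates \eqref{eq:gn1} and \eqref{eq:gn2}, and the splitting of the gradient that leads to them, are from \cite[Lemma~7]{MT}.
That lemma builds on the Levenberg--Marquardt analysis in \cite{MOT}.

\section{SGD with mini-batches}\label{sec:sgd}
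In this section and the next, $f=\frac1n\sum_{j=1}^nf_j$ with each $f_j$ differentiable.
One oracle call evaluates one $\nabla f_j$.

\subsection{Algorithm and assumptions}
A \emph{batch of size $B$} is a fresh, uniformly random subset of $\{1,\dots,n\}$ with $\min\{B,n\}$ elements.
Given $n$ vectors, their batch mean is unbiased, and its variance is at most $1/B$ times the variance of a single uniform draw.
SGD takes the step \eqref{eq:step}, where $g_k$ is the mean of $\nabla f_j(x_k)$ over a batch of size $B$.
Its output is $x_\tau$, where $\tau$ is uniform on $\{0,\dots,K-1\}$ and independent of the run.
Expectations include $\tau$, and we write $e_k\coloneqq\norm{g_k-\nabla f(x_k)}$.

\begin{assumption}\label{asm:var}
For some $\sigma>0$, we have $\frac1n\sum_j\norm{\nabla f_j(x)-\nabla f(x)}^2\le\sigma^2$ on $\R^d$.
\end{assumption}

\subsection{Complexity analysis}
The random iteration is slow on average, since $\E\delta_\tau=\E[f(x_0)-f(x_K)]/K\le\Delta/K$.
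We use this for a general estimator $g_k$, so that PAGE is covered as well.

\begin{lemma}\label{lem:stoch}
Under Assumption~\ref{asm:gd}, run \eqref{eq:step} with $p>2$, square-integrable random vectors $g_k$, and $\lambda_k=\lambda\coloneqq c\,m^{p-2}$, where $0<m\le\sqrt K$.
If
\begin{equation}\label{eq:noise}
  \E e_\tau^2\le\kappa L^2\,\E t_\tau^2+\frac{V}{m^2}
\end{equation}
for some $\kappa\in\{0,1\}$ and $V\ge0$, then
\[
  \E\norm{\nabla f(x_\tau)}\le\frac{2c^{1/p}C^{1-1/p}}{m},
  \qquad C=\max\Bigl\{2\Delta+\frac VL,\ \omega_2\bigl((2+\kappa)L\bigr)\Bigr\}.
\]
\end{lemma}
\begin{proof}
With an inexact gradient, the derivation of \eqref{eq:gd} gives
\begin{equation}\label{eq:sgd}
  \lambda_kt_k^p\le\delta_k+e_kt_k+\frac L2t_k^2\le\delta_k+Lt_k^2+\frac{e_k^2}{2L},
  \qquad
  \norm{\nabla f(x_k)}\le\lambda_kt_k^{p-1}+e_k.
\end{equation}
Let $t\coloneqq(\E t_\tau^p)^{1/p}$, which is finite because $t_k^p=(\norm{g_k}/\lambda)^{p/(p-1)}$ and $\frac p{p-1}<2$.
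Jensen's inequality gives $\E t_\tau^2\le t^2$ and $\E t_\tau^{p-1}\le t^{p-1}$.
Put $a\coloneqq(2+\kappa)L$ and $D\coloneqq2\Delta+V/L$.
Taking expectations in \eqref{eq:sgd} at $k=\tau$ and using \eqref{eq:noise}, we get
\[
  \lambda t^p\le\frac{\Delta}{m^2}+Lt^2+\frac{\E e_\tau^2}{2L}
  \le\frac12\Bigl(at^2+\frac D{m^2}\Bigr).
\]
Lemma~\ref{lem:radius} with $q=2$ yields $t\le r$, $\ L\le\frac12\lambda r^{p-2}$, and $V/m^2\le LC/m^2=L\lambda r^p$.
Hence
\[
  (\E e_\tau)^2\le\E e_\tau^2\le L^2r^2+L\lambda r^p\le(\lambda r^{p-1})^2,
\]
and therefore $\E\norm{\nabla f(x_\tau)}\le\lambda t^{p-1}+\E e_\tau\le2\lambda r^{p-1}$.
\end{proof}

The estimators below take finitely many values, so they are square-integrable.

\begin{theorem}\label{thm:sgd}
Under Assumptions~\ref{asm:gd} and~\ref{asm:var}, SGD with $p>2$, $\lambda_k=cK^{(p-2)/2}$, and $B=\lceil c_BK\rceil$ for any $c_B>0$ satisfies
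\[
  \E\norm{\nabla f(x_\tau)}\le\frac{2c^{1/p}C^{1-1/p}}{\sqrt K},
  \qquad C=\max\Bigl\{2\Delta+\frac{\sigma^2}{Lc_B},\ \omega_2(2L)\Bigr\}.
\]
It reaches $\E\norm{\nabla f(x_\tau)}\le\eps$ with $\bigO(\eps^{-4})$ oracle calls.
\end{theorem}
\begin{proof}
Since $\E e_k^2\le\sigma^2/B$, Lemma~\ref{lem:stoch} applies with $(\kappa,V,m)=(0,\sigma^2/c_B,\sqrt K)$.
Thus $K=\bigO(\eps^{-2})$ suffices, at a cost of at most $KB=\bigO(K^2)$ calls.
\end{proof}

The constant in \cite[Theorem~4]{MT} is $2\Delta+\omega_2(2L)+2\sigma^2/(Lc_B)$.

\paragraph{Related work.}
The use of a random iterate as output goes back to Ghadimi and Lan~\cite{GL}.
H\"ubler, Fatkhullin, and He~\cite{HFH} give a parameter-free analysis of normalized SGD with mini-batches, where the step length is prescribed.
In Lemma~\ref{lem:stoch}, the bound $t\le r$ takes over the role of a prescribed length.

\section{The PAGE algorithm}\label{sec:page}
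For PAGE, it remains only to check \eqref{eq:noise} and count oracle calls.

\subsection{Algorithm}
Fix batch sizes $B$ and $b$, and let $\theta\coloneqq1/(1+b)$.
The step, the output, and $g_0$ are as in SGD.
With probability $\theta$, independently of the past, $g_{k+1}$ is the mean of $\nabla f_j(x_{k+1})$ over a batch of size $B$.
Otherwise, $g_{k+1}$ is $g_k$ plus the mean of $\nabla f_j(x_{k+1})-\nabla f_j(x_k)$ over a batch of size $b$.

\begin{assumption}\label{asm:avg}
For some $L>0$ and all $x,y\in\R^d$, we have $\frac1n\sum_j\norm{\nabla f_j(x)-\nabla f_j(y)}^2\le L^2\norm{x-y}^2$.
\end{assumption}

By Jensen's inequality, Assumption~\ref{asm:gd} then holds with the same $L$.

\subsection{Complexity analysis}
Let $\nu$ bound the variance of a gradient estimate from a batch of size $B$.
We may take $\nu=0$ if $B=n$, and $\nu=\sigma^2/B$ under Assumption~\ref{asm:var}.
Condition on $g_0,\dots,g_k$, which determine $x_{k+1}$.
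The second branch of the update adds to the error $g_k-\nabla f(x_k)$ a centered vector whose variance is at most $L^2t_k^2/b$ by Assumption~\ref{asm:avg}.
Since $(1-\theta)/b=\theta$, it follows that
\[
  \E e_{k+1}^2\le\theta\nu+(1-\theta)\,\E e_k^2+\theta L^2\,\E t_k^2.
\]
Starting from $\E e_0^2\le\nu$, induction gives $\E e_k^2\le\nu+L^2\sum_{i<k}\theta(1-\theta)^{k-1-i}\,\E t_i^2$.
For each $i$, the geometric weights sum over $k$ to at most one.
Averaging over $k<K$ therefore yields
\begin{equation}\label{eq:page}
  \E e_\tau^2\le L^2\,\E t_\tau^2+\nu.
\end{equation}
Both theorems below have $B\le b^2$, so the expected number of oracle calls is at most $B+K(\theta B+2b)\le B+3Kb$.

\begin{theorem}\label{thm:page1}
Under Assumption~\ref{asm:avg}, PAGE with $p>2$, $\lambda_k=cK^{(p-2)/2}$, $B=n$, and $b=\lceil\sqrt n\rceil$ satisfies
\[
  \E\norm{\nabla f(x_\tau)}\le\frac{2c^{1/p}C^{1-1/p}}{\sqrt K},
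  \qquad C=\max\{2\Delta,\ \omega_2(3L)\}.
\]
It reaches $\E\norm{\nabla f(x_\tau)}\le\eps$ with $\bigO(n+\sqrt n\,\eps^{-2})$ expected oracle calls.
\end{theorem}
\begin{proof}
By \eqref{eq:page} with $\nu=0$, Lemma~\ref{lem:stoch} applies with $(\kappa,V,m)=(1,0,\sqrt K)$.
The expected cost is at most $n+3K\lceil\sqrt n\rceil$, and $K=\bigO(\eps^{-2})$ suffices.
\end{proof}

\begin{theorem}\label{thm:page2}
For any $c_b>0$, let $m\coloneqq\min\{\sqrt K,\ K/c_b\}$.
Under Assumptions~\ref{asm:var} and~\ref{asm:avg}, PAGE with $p>2$, $\lambda_k=c\,m^{p-2}$, $b=\lceil c_bm\rceil$, and $B=b^2$ satisfies
\[
  \E\norm{\nabla f(x_\tau)}\le\frac{2c^{1/p}C^{1-1/p}}{m},
  \qquad C=\max\Bigl\{2\Delta+\frac{\sigma^2}{Lc_b^2},\ \omega_2(3L)\Bigr\}.
\]
It reaches $\E\norm{\nabla f(x_\tau)}\le\eps$ with $\bigO(\eps^{-3})$ expected oracle calls.
\end{theorem}
\begin{proof}
By \eqref{eq:page} with $\nu=\sigma^2/b^2\le\sigma^2/(c_bm)^2$, Lemma~\ref{lem:stoch} applies with $(\kappa,V)=(1,\sigma^2/c_b^2)$.
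Since $m=\sqrt K$ for $K\ge c_b^2$, it suffices to take $K=\bigO(\eps^{-2})$.
The expected cost is at most $b^2+3Kb=\bigO(K^{3/2})$.
\end{proof}

The constants in \cite[Theorems~5 and~6]{MT} are $2\Delta+\omega_2(4L)$ and $2\Delta+\omega_2(4L)+4\sigma^2/(Lc_b^2)$, respectively.
All six theorems are now proved.

\paragraph{Related work.}
The estimator and the recursion for its error are due to Li, Bao, Zhang, and Richt\'arik~\cite{PAGE}.
The parameter choices above are those of \cite{MT}.

\section{Arbitrary schedules}\label{sec:schedules}
On the way to their theorems, Marumo and Takeda prove bounds for any prescribed positive schedule \cite[Lemmas~4, 6, 8, 10, and~12]{MT}.
We did not need these bounds, but Lemma~\ref{lem:radius} recovers them with one use of H\"older's inequality.
Use the random index $\tau$ for every method, and define $\lambda$, $t$, and $\chi$ by
\[
  \lambda=\E\lambda_\tau,\qquad
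  \lambda t^p=\E[\lambda_\tau t_\tau^p],\qquad
  \chi=\Bigl(\E\bigl[(\lambda/\lambda_\tau)^{\frac q{p-q}}\bigr]\Bigr)^{1-q/p}.
\]
Applied to $t_\tau^q=(\lambda_\tau t_\tau^p/\lambda)^{q/p}(\lambda/\lambda_\tau)^{q/p}$, H\"older's inequality gives $\E t_\tau^q\le\chi t^q$.
Jensen's inequality gives $\chi\ge1$ and $\E t_\tau^{q-1}\le\chi t^{q-1}$.
Under the probability density $\lambda_\tau/\lambda$, it also gives $\E[\lambda_\tau t_\tau^{p-1}]\le\lambda t^{p-1}$.

Averaging \eqref{eq:gd}, \eqref{eq:newton}, or \eqref{eq:sgd} thus produces the same scalar inequalities as before, with $\chi a$ in place of $a$.
Here we take $m=K^{1/q}$ and $c=\lambda m^{q-p}$, and for SGD and PAGE we take $V=K\nu$.
The quantities in Lemma~\ref{lem:radius} become
\[
  C=\max\Bigl\{D,\ a\sum_{k<K}\Bigl(\frac a{\lambda_k}\Bigr)^{\frac q{p-q}}\Bigr\},
  \qquad
  \lambda r^{p-1}=\frac1K\Bigl(\sum_{k<K}\lambda_k\Bigr)^{1/p}C^{1-1/p}.
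\]
As before, the mean gradient norm is at most $\lambda r^{p-1}$ for gradient descent, and at most $2\lambda r^{p-1}$ for Newton's method, SGD, and PAGE.

For the Gauss--Newton method, read $\mu$ for $\lambda$.
The argument for \eqref{eq:absorb}, applied to \eqref{eq:gn1} and summed, gives $2\norm{F_i}\le A\coloneqq2\norm{F_0}+L\sum_{k<K}(L/\mu_k)^{2/(p-2)}$ for all $i\le K$.
Averaging \eqref{eq:gn1} and \eqref{eq:gn2} then bounds the mean gradient norm by $2A\mu r^{p-1}+\sigma C/(2K)$, where $C\le A$.
In each case, the bound is at most the one in \cite{MT}.

\section{Conclusion}\label{sec:conclusion}
The fixed-horizon guarantees for higher-order regularization follow from two facts: some iteration makes little progress, and such an iteration has a short step.
Both facts persist in expectation when the iteration is random and its step is measured in $L^p$.
This gives a short common proof for the five methods of \cite{MT}, with smaller constants.
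We have not examined whether a similar selection argument works for accelerated methods, whose progress is usually measured over blocks of iterations.

\end{document}
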